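\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\poa}{PoA}
\DeclareMathOperator{\pos}{PoS}

\title{Imitating and Pricing Effort: A Short Proof of the Two-Player
Characterisation for Shared Effort with a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear shared effort game, players spread their budgets over projects
whose values are proportional to the effort received. A project's value is
split equally among those who supply at least $\theta$ times the largest
contribution. For two players and $0<\theta<1$, Polevoy, Trajanovski and
de~Weerdt determined exactly when a pure Nash equilibrium exists. We give a
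short, self-contained proof of their theorem, for all budgets and any number
of projects. When the budgets are close, each player can imitate the other at
scale $\theta$, and adding the two resulting inequalities shows that every
pure equilibrium is socially optimal. When the budgets are far apart, we
charge the richer player a fixed price for effort, which separates his
best-response problem into one-variable problems. The known two-player prices
of anarchy and stability follow from the same argument.
\end{abstract}

\noindent\emph{Keywords:} shared effort games, contribution threshold,
pure equilibrium, imitation, Lagrange multiplier, price of anarchy

\section{Introduction}\label{Sec:intro}

Credit for joint work often goes only to those who have done a fair part of
it. Someone who divides her time among several undertakings must then weigh
how productive each one is against how much the others have put into it.
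Shared effort games with a threshold~\cite{PTW14,PTW23} describe this choice.
A player shares in a project only if her contribution is at least a fraction
$\theta$ of the largest one. Utilities therefore jump, and a pure Nash
equilibrium may fail to exist.

\begin{example}\label{ex:libraries}
Two volunteers, with $3$ and $12$ hours to spare, maintain two software
libraries, and $\theta=1/3$. An hour creates value $1$ in the popular library
and $r<1$ in the other. Suppose the first volunteer gives her $3$ hours to the
less popular library. The second can stay out of it, spend $1$ hour there and
take half the credit, or spend just over $9$ hours and take all of it. Each of
these hours would have earned him $1$ in the popular library, so his net gains
are $0$, $2r-1$, and just under $12r-9$. Staying out is best for $r\le 1/2$,
and sharing is best for $1/2\le r\le 4/5$. For $r>4/5$ he has no best response,
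because there is no least number above $9$.
\end{example}

The central result of Polevoy, Trajanovski and
de~Weerdt~\cite[Theorem~3]{PTW23} lists all the two-player games with linear
project values and $0<\theta<1$ that have a pure equilibrium. Their proof, the
only one of the full statement that we know, finds the shape of an equilibrium
by successive transfers of effort between projects. It uses four lemmas,
comprising twelve assertions, and then a further case analysis. We prove the
same theorem without relying on any of these lemmas.

\paragraph{Our Contributions}
\begin{description}
\item[For close budgets,] we use one deviation per player: copy the opponent
at scale $\theta$, and put the spare budget into a most valuable project. The
sum of the two equilibrium inequalities determines both utilities and confines
all effort to the most valuable projects (Lemma~\ref{lem:close}). There is no
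need to examine who contributes where.
\item[For far budgets,] we show that the calculation in
Example~\ref{ex:libraries}, carried out at each project separately, gives all
the best responses of the richer player to any pure strategy
(Lemma~\ref{lem:far}). As this is an equivalence, one calculation serves both
directions of the theorem.
\end{description}

Section~\ref{Sec:model} fixes the notation. Section~\ref{Sec:NE} contains the
whole proof of the characterisation, and then reads off the efficiency of the
equilibria, with the bookkeeping for the latter in Appendix~\ref{Sec:omit}.
Section~\ref{Sec:related} traces the origins of the ideas, and
Section~\ref{Sec:concl} concludes.

\section{Model}\label{Sec:model}

Fix $0<\theta<1$. Player~$1$ (she) and player~$2$ (he) have budgets
$0<B_1\le B_2$. The budgets are \emph{close} if $B_1\ge\theta B_2$, and
\emph{far} otherwise. The projects $\Omega=\{1,\dots,m\}$ have coefficients
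$\alpha_m\ge\dots\ge\alpha_1>0$. The players choose
$x,y\in\mathbb{R}_{\ge0}^m$, respectively, with $\sum_\omega x_\omega\le B_1$
and $\sum_\omega y_\omega\le B_2$. Project $\omega$ then has value
$\alpha_\omega(x_\omega+y_\omega)$. A player who contributes $t$ to it, against
the opponent's $z$, receives
\begin{equation}\label{eq:share}
f_\omega(t,z)=
\begin{cases}
0 & \text{if } t<\theta z,\\
\alpha_\omega(t+z)/2 & \text{if } \theta z\le t\le z/\theta,\\
\alpha_\omega(t+z) & \text{if } t>z/\theta.
\end{cases}
\end{equation}
The utilities are $u_1=\sum_\omega f_\omega(x_\omega,y_\omega)$ and
$u_2=\sum_\omega f_\omega(y_\omega,x_\omega)$. Their sum, the \emph{social
welfare}, equals the total value of the projects. By an NE we always mean a
pure Nash equilibrium, that is, a pair $(x,y)$ of mutual best responses.

Dividing all the coefficients by $\alpha_m$ only rescales the utilities, so we
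assume $\alpha_m=1$. Following~\cite{PTW23}, the projects with the largest
coefficient are \emph{steep}, and the most valuable of the remaining ones are
\emph{$2$-steep}. Let $k$ be the number of steep projects, and put
\[
r=\frac{\alpha_{m-k}}{\alpha_m},\qquad s=\frac{\alpha_{m-k-1}}{\alpha_m},
\]
where a coefficient with index below $1$ is read as $0$. Thus
$0\le s\le r<1$.

\section{Pure Nash Equilibrium}\label{Sec:NE}

\subsection{Existence of Nash Equilibrium}\label{Sec:exist}

We need one lemma for each range of the budgets. The first comes from
imitation.

\begin{lemma}\label{lem:close}
Let $B_1\ge\theta B_2$. In every NE, both players spend their entire budgets
on steep projects, and $u_1=u_2=(B_1+B_2)/2$.
\end{lemma}

\begin{proof}
Let $V_1=\sum_\omega\alpha_\omega x_\omega$ and
$V_2=\sum_\omega\alpha_\omega y_\omega$, so that $u_1+u_2=V_1+V_2$. We have
$V_i\le B_i$, with equality exactly when player $i$ spends all of $B_i$ on
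steep projects.

Player $i$ can afford to play $\theta$ times the strategy of the opponent $j$
and to add $B_i-\theta B_j\ge0$ to project $m$. This meets the threshold at
every project, so it earns at least half of the resulting total value. Hence,
in an NE,
\begin{equation}\label{eq:imitate}
2u_i\ \ge\ (1+\theta)V_j+B_i-\theta B_j .
\end{equation}
Adding the inequalities for $i=1,2$ gives
$(1-\theta)(V_1+V_2)\ge(1-\theta)(B_1+B_2)$. Thus $V_1=B_1$ and $V_2=B_2$.
Now \eqref{eq:imitate} reads $2u_i\ge B_1+B_2$, while $u_1+u_2=B_1+B_2$.
\end{proof}

The second lemma comes from pricing. It involves two intervals, of which the
second may be empty:
\[
I_0=\Bigl[0,\ \min\Bigl\{\frac1{1+\theta},\frac{2\theta}{1+\theta}\Bigr\}\Bigr],
\qquad
I_\theta=\Bigl[\frac{2\theta}{1+\theta},\ \frac{2(1-\theta)}{2-\theta}\Bigr].
\]

\begin{lemma}\label{lem:far}
Let $B_1<\theta B_2$, and let $x$ be any strategy of player~$1$. Then $y$ is a
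best response to $x$ if and only if $\sum_\omega y_\omega=B_2$ and
\begin{enumerate}
\item[(i)] at each steep $\omega$, either $x_\omega=0$ or
$y_\omega>x_\omega/\theta$;
\item[(ii)] at each non-steep $\omega$, either $x_\omega=y_\omega=0$, or
$y_\omega=\tau x_\omega$ for some $\tau\in\{0,\theta\}$ with
$\alpha_\omega\in I_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Charge player~$2$ the price $1$ per unit of effort: let
$g_\omega(t)=f_\omega(t,x_\omega)-t$ and $G_\omega=\sup_{t\ge0}g_\omega(t)$.
We first check that (i) and (ii) say exactly that each $y_\omega$ maximises
$g_\omega$. Write $a=\alpha_\omega$. If $x_\omega=0$, this is clear from
$g_\omega(t)=(a-1)t$. If $x_\omega>0$, then on the three ranges
in~\eqref{eq:share} the function $g_\omega$ has slopes $-1$, $a/2-1$ and
$a-1$. None is positive, so the three suprema lie at the left ends $0$,
$\theta x_\omega$ and $x_\omega/\theta$. They equal $0$, $Sx_\omega$ and
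$Tx_\omega$, where
\[
S=\frac{a(1+\theta)}2-\theta,\qquad T=\frac{a(1+\theta)-1}{\theta}.
\]
For $a=1$ we have $T>S>0$, and the maximisers are all the
$t>x_\omega/\theta$. For $a<1$ the third range contains no maximiser, since it
is open and $g_\omega$ strictly decreases on it. That leaves $t=0$, which is a
maximiser if and only if $S,T\le0$, and $t=\theta x_\omega$, which is one if
and only if $S\ge0$ and $S\ge T$. Solved for $a$, these conditions are
$a\in I_0$ and $a\in I_\theta$, respectively.

Next, every strategy $y$ satisfies
\begin{equation}\label{eq:price}
u_2=\sum_\omega y_\omega+\sum_\omega g_\omega(y_\omega)
\ \le\ B_2+\sum_\omega G_\omega .
\end{equation}
Player~$2$ can come arbitrarily close to this bound. Indeed, let
$\delta=(B_2-B_1/\theta)/m>0$. As $g_\omega$ is non-increasing for
$t>x_\omega/\theta$, he can choose, for each $\omega\ne m$, some
$y_\omega\le x_\omega/\theta+\delta$ with $g_\omega(y_\omega)$ as close to
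$G_\omega$ as he likes. At least $x_m/\theta+\delta$ of his budget remains, and
putting all of it into project $m$ attains $G_m$. So the best responses are
exactly the strategies with equality in~\eqref{eq:price}, namely those that
spend $B_2$ and maximise every $g_\omega$.
\end{proof}

We can now state the characterisation.

\begin{theorem}[{Polevoy, Trajanovski and de Weerdt~\cite[Theorem~3]{PTW23}}]
\label{the:main}
A two-player linear shared effort game with $0<\theta<1$ and $B_1\le B_2$ has
a pure Nash equilibrium if and only if one of the following holds.%
\footnote{In~\cite{PTW23}, a condition that mentions a missing coefficient
counts as true. Reading that coefficient as $0$ gives the same criterion. The
two conventions differ only on 2(b) when $k=m$, and there the budget
inequality of 2(b) already implies 2(c).}
\begin{enumerate}
\item $B_1\ge\theta B_2$, and both $r\le 1/2$ and $B_1\ge k\theta B_2$.
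\item $B_1<\theta B_2$, and at least one of the following is true:
\begin{enumerate}
\item $B_1<\dfrac{\theta B_2}{k}$ and
$r\le\min\Bigl\{\dfrac1{1+\theta},\dfrac{2\theta}{1+\theta}\Bigr\}$;
\item $B_1<\dfrac{\theta B_2}{k+\theta^2}$, \ $r\ge2s$, \
$\dfrac{2\theta}{1+\theta}\le r\le\dfrac{2(1-\theta)}{2-\theta}$, and there is
exactly one $2$-steep project;
\item $B_1<\dfrac{\theta B_2}{m}$ and every project is steep.
\end{enumerate}
\end{enumerate}
\end{theorem}

For close budgets, Lemma~\ref{lem:close} gives the equilibrium utilities, and
each of the two requirements rules out one deviation. For far budgets,
Lemma~\ref{lem:far} settles the incentives of player~$2$, and only those of
player~$1$ remain.

\begin{proof}
\textbf{Close budgets.}
Assume condition~1, and let both players split their budgets evenly among the
steep projects. Each of these contributions is at least
$B_1/k\ge\theta B_2$, so no deviation wins more than half of a steep project.
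Elsewhere, a unit of effort earns at most $r\le1/2$. Thus no deviation earns
more than $(B_1+B_2)/2$, which each player already receives.

Conversely, take an NE and apply Lemma~\ref{lem:close}. If $x_\omega=0$, then
player~$2$ can play $\theta x$ and put the remaining $B_2-\theta B_1>0$ into
$\omega$. As this is not profitable,
\[
\frac{(1+\theta)B_1}{2}+\alpha_\omega(B_2-\theta B_1)\le\frac{B_1+B_2}{2},
\qquad\text{that is,}\qquad \alpha_\omega\le\frac12 .
\]
Since player~$1$ uses only steep projects, it follows that $r\le1/2$. It also
follows that she uses all of them, so some steep $\omega$ has
$0<x_\omega\le B_1/k$. If $x_\omega<\theta B_2$, then player~$2$ could put his
whole budget there and earn $B_2+x_\omega>(B_1+B_2)/2$. Hence
$B_1\ge k\theta B_2$.

\medskip\noindent
\textbf{Far budgets, $k=m$.}
Here condition~2 amounts to 2(c). In an NE, Lemma~\ref{lem:far} gives $u_1=0$.
Player~$1$ must therefore be unable to reach any threshold, so
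$y_\omega>B_1/\theta$ for all $\omega$, and 2(c) follows. Conversely, under
2(c), the even split of $B_2$ leaves player~$1$ with $0$ whatever she does, and
by Lemma~\ref{lem:far} it is a best response to every $x$.

\medskip\noindent
\textbf{Far budgets, $k<m$.}
Now 2(c) fails. Let $q=m-k$, a project with coefficient $r>0$. Since
$s\le r/2$ already makes $q$ the only $2$-steep project, conditions 2(a) and
2(b) are the cases $\tau=0$ and $\tau=\theta$ of
\begin{equation}\label{eq:C}
r\in I_\tau,\qquad
\frac{B_2-\tau B_1}{k}>\frac{B_1}{\theta},\qquad
\text{and }\ s\le\frac r2\ \text{ if }\tau=\theta .
\end{equation}

Assume~\eqref{eq:C}. Let player~$1$ put $B_1$ into $q$. Let player~$2$ put
$\tau B_1$ into $q$ and split the rest evenly among the steep projects. By
Lemma~\ref{lem:far}, he is best-responding. She cannot reach the threshold at
any steep project. If $\tau=0$, she can therefore earn at most $rB_1$. If
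$\tau=\theta$, she cannot win more than half of $q$, so a strategy that puts
$t$ there earns at most
$r(t+\theta B_1)/2+s(B_1-t)\le r(1+\theta)B_1/2$. In both cases the bound is
her present utility, and the profile is an NE.

Conversely, take an NE. By Lemma~\ref{lem:far}, player~$1$ earns nothing at
the steep projects. At a non-steep $\omega$, she earns $\alpha_\omega x_\omega$
if $y_\omega=0$; otherwise $y_\omega=\theta x_\omega>0$ and she earns
$\frac{1+\theta}{2}\alpha_\omega x_\omega$. Consequently,
\begin{equation}\label{eq:u1}
u_1\le rB_1,
\end{equation}
with equality only if she spends $B_1$ on $2$-steep projects and player~$2$
uses only steep ones. We distinguish two cases.

\smallskip\noindent
\emph{Case $y_q<\theta B_1$; set $\tau=0$.}
Putting $B_1$ into $q$ would earn her at least $rB_1$, so equality holds
in~\eqref{eq:u1}. Thus player~$2$ uses only steep projects, and
Lemma~\ref{lem:far}(ii), applied to a project she uses, gives $r\in I_0$.
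Suppose that a steep $\omega$ has $\theta y_\omega\le B_1$. Then some
contribution $t\in(0,B_1]$ earns her at least $t$ there: take
$t=\theta y_\omega$ if $y_\omega>0$, and $t=B_1$ otherwise. With the rest in
$q$, she earns at least $t+r(B_1-t)>u_1$, a contradiction.

\smallskip\noindent
\emph{Case $y_q\ge\theta B_1$; set $\tau=\theta$.}
Lemma~\ref{lem:far}(ii) forces $x_q=B_1$, $y_q=\theta B_1$ and
$r\in I_\theta$, and it leaves the other non-steep projects empty. So
$u_1=r(1+\theta)B_1/2$. If project $q-1$ exists, moving a small
$\varepsilon>0$ to it from $q$ changes her utility by $(s-r/2)\varepsilon$.
Hence $s\le r/2$. Suppose that a steep $\omega$ has $\theta y_\omega\le B_1$.
By putting $B_1$ there, she earns $B_1+y_\omega$ if $y_\omega<\theta B_1$, and
$(B_1+y_\omega)/2$ otherwise. Either amount is at least
$(1+\theta)B_1/2>u_1$, a contradiction.

\smallskip
In both cases, player~$2$ spends $B_2-\tau B_1$ on the $k$ steep projects, and
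each of them receives more than $B_1/\theta$. This is the remaining
requirement of~\eqref{eq:C}.
\end{proof}

\subsection{Efficiency}\label{Sec:eff}

With $\alpha_m=1$, the optimal social welfare is $B_1+B_2$. The prices of
anarchy ($\poa$) and stability ($\pos$) are the least and the greatest welfare
of an NE, divided by this optimum. The proof above finds how much effort goes
to projects of each coefficient in any NE, so it also recovers the values
in~\cite[Theorem~5]{PTW23}.

\begin{corollary}\label{cor:eff}
In the setting of Theorem~\ref{the:main}, the following hold.
\begin{enumerate}
\item Under condition~1, $\poa=\pos=1$.
\item Let $B_1<\theta B_2$ and $k<m$, and put
\[
E_\tau=\frac{B_2-\tau B_1+r(1+\tau)B_1}{B_1+B_2}.
\]
If 2(a) holds and 2(b) does not, then $\poa=\pos=E_0$. If 2(b) holds and 2(a)
does not, then $\poa=\pos=E_\theta$. If both hold, then $\poa=E_\theta$ and
$\pos=E_0$.
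\item Under 2(c), $\poa=B_2/(B_1+B_2)$ and $\pos=1$.
\end{enumerate}
\end{corollary}

See Appendix~\ref{Sec:omit} for the derivation.

\section{Related Work}\label{Sec:related}

We first record what comes from earlier work on these games, and then the
background of the two lemmas.

\paragraph{Models of Sharing Effort}
Bachrach, Syrgkanis and Vojnovi\'c~\cite{BSV13} bound the efficiency of
equilibria when players divide effort among projects and share their values.
Anshelevich and Hoefer~\cite{AH12} study budgeted contributions to the edges of
a network. The relative threshold is due to Polevoy, Trajanovski and
de~Weerdt, who treated two players with close budgets in~\cite{PTW14} and with
arbitrary budgets in~\cite{PTW23}. The statements of Theorem~\ref{the:main} and
Corollary~\ref{cor:eff} are theirs, as are the equilibrium profiles we use for
sufficiency. Their proof already compares staying out, meeting the threshold
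and taking the whole project, which yields the ends of $I_0$ and $I_\theta$. It
also uses the facts that a close budget suffices to meet the thresholds and
that a far larger one suffices to exclude the opponent, and it contains
versions of the deviations to a single project used above. What we add are
inequality~\eqref{eq:imitate} and the exact decomposition in
Lemma~\ref{lem:far}, which replace the structural analysis. The results
of~\cite{PTW23} on $\theta\in\{0,1\}$, on more players and on other solution
concepts are separate from this theorem, and we do not treat them.

\paragraph{Background: Adding Deviation Inequalities}
Bounding the welfare by summing one equilibrium inequality per player is a
standard technique, formalised in Roughgarden's smoothness
framework~\cite{Rough15}. It is applied in~\cite{PTW23}, with a fixed optimal
profile as the deviation, to bound the price of anarchy for many players. The
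deviation in Lemma~\ref{lem:close} depends on the opponent's strategy instead.
This gives the exact welfare, though only for pure equilibria.

\paragraph{Background: Pricing a Budget}
Replacing a budget by a price, and then optimising each activity separately,
is Everett's generalised Lagrange multiplier method~\cite{Everett63}. A similar
reduction, to one all-pay auction per battlefield, is common for Colonel Blotto
games~\cite{Roberson06,VL21}. In general, Everett's method gives only a
sufficient condition for optimality. Here the price $1$ also gives a necessary
one, because the richer player can approach all the separate suprema at once
and spend the remainder on a steep project at no net loss.

\section{Conclusions and Future Work}\label{Sec:concl}

For two players, linear values and $0<\theta<1$, the boundary
$B_1=\theta B_2$ has a direct meaning. On one side of it, each player can
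afford to share in all the projects at once, and this forces pure equilibria
to be optimal. On the other side, the richer player can afford to take all the
projects at once, so he decides about each of them separately.

For more than two players and $0<\theta<1$, the characterisation is left open
in~\cite{PTW23}, and our argument does not settle it. A player who wants a
share everywhere must then imitate the projectwise maximum of several
opponents, which may be unaffordable even when the budgets are equal. It would
be interesting to find a deviation that takes the place of imitation in that
setting.

\appendix
\section{Omitted Proofs}\label{Sec:omit}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Part~1 follows from Theorem~\ref{the:main} and Lemma~\ref{lem:close}.

For part~2, the proof of Theorem~\ref{the:main} assigns to every NE a
$\tau\in\{0,\theta\}$ that satisfies~\eqref{eq:C}. In that NE, the steep
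projects receive $B_2-\tau B_1$ in total and the $2$-steep ones receive
$(1+\tau)B_1$, so the welfare is $E_\tau$ times the optimum. The same proof
constructs an NE with this welfare whenever $\tau$ satisfies~\eqref{eq:C}.
Finally, $E_\theta<E_0$ because $r<1$.

For part~3, player~$2$ spends $B_2$ in every NE, by Lemma~\ref{lem:far}, so the
welfare is $B_2+\sum_\omega x_\omega$. Every $x$ forms an NE with the even
split of $B_2$, so the equilibrium welfare takes exactly the values in
$[B_2,B_1+B_2]$.
\end{proof}

\end{document}
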